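\documentclass[12pt]{article}
\usepackage{amsfonts,amssymb,amsmath}

\newcommand{\E}{{\bf E}}
\newcommand{\tE}{\tilde{\bf E}}
\newcommand{\one}{{\bf 1}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Leb}{{\rm Leb}}
\newcommand{\eps}{\varepsilon}
\newcommand{\proofr}{\noindent{\bf Proof. }}
\newcommand{\done}{\hfill$\blacktriangle$\medskip}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{A circle of interacting servers: exact asymptotics of large delays at all stable input rates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A circle of $k$ servers is fed by $k$ Poisson flows of equal rate, and each message joins the less loaded of two neighboring servers. Message lengths have a common law whose moment generating function is finite near zero and tends to infinity at the right end of its domain. For every stable rate we prove that the stationary delay exceeds $x$ with probability asymptotic to $Cx^{q-1}e^{-Jx}$, where $J$ and $q$ are explicit. We also find which servers are overloaded on this event. The integer $q$ equals one except at finitely many critical rates. The result extends to arbitrary routing sets and rates, for the flows that lie in a bottleneck. Finally, on a long circle the last arc to be overloaded before the whole circle has $O(\sqrt k)$ servers. For constant lengths it has about $\sqrt{k/3}$.
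\end{abstract}

\section{Introduction}

This paper is about long delays in a network that routes messages by workload. A long delay may be caused by the flow that suffers it, by a group of neighboring flows, or by all flows together. We determine which of these happens, and we find the probability of the delay up to a factor $1+o(1)$.

The question was raised by Pechersky and Vvedenskaya \cite{PV} for a circle of servers. Their main theorem gives the logarithmic asymptotics of the delay in two ranges of the input rate. At low rates one flow is responsible, and at high rates all flows are. They compute the costs of the intermediate scenarios as well, and they point out that their argument is an outline rather than a complete proof. Vvedenskaya \cite{V} found a similar effect in networks of another geometry. For two servers see also \cite{DMPSV}.

More is known when service is exponential. For shortest-queue routing, Puhalskii and Vladimirov \cite{PuV} proved a sample path large deviation principle. Foley and McDonald \cite{FM} obtained exact asymptotics for this routing, mainly for two queues. For workload routing with special rules of choice among idle servers, the stationary law has a product form \cite{VAW,AW}. The delay is then a mixture of sums of exponential variables, so equal rates produce polynomial factors. For general lengths and a single flow with access to all servers, exact asymptotics are studied in \cite{SS}. I know of no exact asymptotics for the circle with general lengths.

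We keep the assumptions of \cite{PV} and improve its main theorem as follows.
\begin{itemize}
\item Logarithmic asymptotics are replaced by exact ones, at every stable rate. At the critical rates a power of $x$ appears (Theorem~\ref{t1}).
\item The conditional law of the workloads is found without any scaling. It shows that one assertion of \cite{PV} needs a small correction.
\item The circle is replaced by any network with unit speeds and a common length law, provided the observed flow lies in a bottleneck (Theorem~\ref{t2}). On the circle every flow does.
\item It was suggested in \cite{PV}, for constant lengths, that the passage to collective overload starts from an arc of $o(k)$ servers. We prove this for every length law considered, and find the limit of the ratio of this size to $\sqrt k$ (Theorem~\ref{t3}).
\end{itemize}

The idea of removing the boundary and twisting the resulting free process by a harmonic function is taken from \cite{M,FM}. Two further tools are needed here. The first is a set of sharp tail bounds for linear forms of the workloads, obtained by repeatedly averaging their coefficients. These bounds do not require the servers outside the overloaded group to remain stable. The second is a renewal theorem. It needs neither Harris recurrence, as in \cite{AMN}, nor continuity of the kernel, as in \cite{K}. Both properties fail here for constant lengths.

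Section 2 contains the theorems on delays and their proofs. Section 3 treats long circles and gives examples.

\section{Cyclic networks. Main results}

Number the servers and the flows by residues modulo $k$, where $k\ge3$. The flows $f_1,\dots,f_k$ are independent Poisson flows of rate $\lambda$. A message of $f_i$ joins whichever of the servers $i-1$ and $i$ has less work, and joins $i-1$ in case of a tie. Servers have unit speed, infinite buffers and the FIFO discipline.

The lengths of messages are independent copies of $\xi\ge0$. Write $m_j=\E\xi^j$. Throughout the paper we assume that, for some $0<\theta_+\le\infty$,
\begin{equation}\label{phi}
\varphi(\theta)=\E e^{\theta\xi}<\infty\quad(\theta<\theta_+),\qquad
\lim_{\theta\uparrow\theta_+}\varphi(\theta)=\infty .
\end{equation}
The law of $\xi$ may be lattice or singular. The function
\begin{equation}\label{psi}
\psi(\theta)=\frac{\varphi(\theta)-1}{m_1\theta}=\sum_{j\ge0}c_j\theta^j,
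\qquad c_j=\frac{m_{j+1}}{m_1(j+1)!},
\end{equation}
increases strictly from $1$ to $\infty$ on $[0,\theta_+)$.

Let $0<\lambda<\hat\lambda=1/m_1$. Then the network has a unique stationary regime (Lemma~\ref{l2}). Let $W=(W_1,\dots,W_k)$ be the stationary vector of workloads at time $0$. The virtual delay of $f_i$ is $\omega_i=\min(W_{i-1},W_i)$.

\subsection{Local and collective fluctuations}

An arc of $s$ servers carries $l(s)$ flows that cannot leave it, where $l(s)=s-1$ for $2\le s<k$ and $l(k)=k$. Let $\theta_s$ be the positive root of
\[
s\theta=l(s)\lambda[\varphi(\theta)-1],\qquad\mbox{and put}\qquad J=\min_{2\le s\le k}s\theta_s .
\]
The numbers $s\theta_s$ are the costs computed in \cite{PV}. Call a size $s$ {\it optimal} if $s\theta_s=J$. Let $q$ be the number of optimal sizes, and $s_0$ the smallest of them. The rate $\lambda$ is {\it critical} if $q>1$. We write $\one$ for a vector of ones.

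\begin{theorem}\label{t1}
Assume \eqref{phi}. Let $k\ge3$ and $0<\lambda<\hat\lambda$.
\begin{enumerate}
\item[1)] There is a constant $C\in(0,\infty)$ such that
\[
\Pr(\omega_1>x)\sim Cx^{q-1}e^{-Jx},\qquad x\to\infty .
\]
\item[2)] Given $\omega_1>x$, the vector $W-x\one$ converges in distribution in $[-\infty,\infty)^k$. The finite coordinates of the limit form an arc of exactly $s_0$ servers that contains the servers $k$ and $1$. Every such arc has positive probability.
\item[3)] There are at least one and at most $k-2$ critical rates. Let $\lambda_k$ and $\lambda^k$ be the smallest and the largest. The size $s_0$ is nondecreasing in $\lambda$ and constant between consecutive critical rates. It equals $2$ for $\lambda\le\lambda_k$ and $k$ for $\lambda>\lambda^k$.
\end{enumerate}
\end{theorem}

Thus for $\lambda\le\lambda_k$, with conditional probability tending to one, no other flow has delay above $x$. For $\lambda>\lambda^k$ we get
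\begin{equation}\label{coll}
\Pr\big(\min_i\omega_i>x-L\ \big|\ \omega_1>x\big)\to1
\end{equation}
whenever $L=L(x)\to\infty$, however slowly. Item 3) of Theorem 1 in the arXiv version of \cite{PV} asserts \eqref{coll} with $L=0$. We shall see that for $L=0$ the limit lies strictly between $0$ and $1$.

\subsection{General networks and the processes that produce a large delay}

The precise form of the theorem does not use the geometry of the circle. Let $S$ be a set of $k$ servers of unit speed, fed by finitely many independent Poisson flows. Flow $f$ has rate $\lambda_f>0$ and a nonempty set $N_f\subseteq S$ of available servers. All lengths are distributed as $\xi$. In state $w$, a message of $f$ goes to the server $i_f(w)\in N_f$ with the least workload. Ties are resolved by a fixed order on $N_f$. Put
\[
\omega_f=\min_{i\in N_f}W_i,\qquad \Lambda(A)=\sum_{f:\,N_f\subseteq A}\lambda_f,\qquad \Lambda=\Lambda(S).
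\]
We assume the usual stability condition (compare \cite{FC}):
\begin{equation}\label{stab}
m_1\Lambda(A)<|A|\quad\mbox{for every nonempty }A\subseteq S .
\end{equation}
If $\Lambda(A)>0$, let $\theta_A\in(0,\theta_+)$ be the root of
\begin{equation}\label{root}
|A|\theta=\Lambda(A)[\varphi(\theta)-1].
\end{equation}
Put $J=\min_A|A|\theta_A$. The sets attaining this minimum are called {\it bottlenecks}, and $\B$ denotes their family.

For $T\subseteq S$, let $q(T)$ be the largest $r$ for which there are bottlenecks with $T\subseteq A_1\subsetneq\dots\subsetneq A_r$. Put $q(T)=0$ if no bottleneck contains $T$. Let
\[
\B(T)=\{A\in\B:\ A\supseteq T,\ q(A)=q(T)\}.
\]
For $L\ge0$ consider the event
\[
R_A(L)=\{W_i>W_j+L\ \mbox{ for all } i\in A,\ j\notin A\}.
\]
Two such events can occur together only if the sets are nested. Distinct members of $\B(T)$ are not nested. Hence the events $R_A(L)$, $A\in\B(T)$, are disjoint.

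For $A\in\B$ we describe a point $w\in\R^A$ by its {\it level} and its {\it shape},
\[
u=Y_A(w)=\theta_A\sum_{i\in A}w_i,\qquad z=D_A(w)=w-\frac uJ\one .
\]
This identifies $\R^A$ with $\R\times\D_A$, where $\D_A=\{z:\sum_iz_i=0\}$. Absolute continuity (a.c.) refers to Lebesgue measure, which is a unit mass on $\D_A$ if $|A|=1$. For $w\in\R^S$, the maps $Y_A$ and $D_A$ act on the restriction $w_A$.

Finally, let $\zeta^g(t)$ be the work brought by the flow $g$ during $[-t,0)$. Define
\begin{gather*}
t_A=\big(\Lambda(A)\varphi'(\theta_A)/|A|-1\big)^{-1},\\
a_A^g(t)=\lambda_gm_1t+\I(N_g\subseteq A)\,\lambda_g[\varphi'(\theta_A)-m_1]\min(t,t_A).
\end{gather*}

\begin{theorem}\label{t2}
Assume \eqref{phi} and \eqref{stab}. There are finite nonzero a.c. measures $\gamma_A$ on $\D_A$, $A\in\B$, with the following properties. Put $\mu_A=e^{-u}du\,\gamma_A(dz)$. Let $f$ be a flow with $q=q(N_f)\ge1$, and let $x\to\infty$.
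\begin{enumerate}
\item[1)] We have
\[
\Pr(\omega_f>x)\sim(Jx)^{q-1}e^{-Jx}\sum_{A\in\B(N_f)}\int\exp\Big(J\min_{i\in N_f}z_i\Big)\gamma_A(dz),
\]
and each integral is finite and positive.
\item[2)] For $A\in\B(N_f)$ and fixed $L\ge0$, the measure
\[
(Jx)^{1-q}e^{Jx}\Pr\big(W_A-x\one\in\cdot\,,\ \omega_f>x,\ R_A(L)\big)
\]
converges in total variation to $\mu_A$ restricted to $\{\min_{i\in N_f}w_i>0\}$.
\item[3)] Suppose $q=1$ and $A\in\B(N_f)$. Given $\{\omega_f>x\}\cap R_A(0)$, for every flow $g$ we have $x^{-1}\zeta^g(xt)\to a_A^g(t)$ in probability, uniformly on bounded intervals of $t$.
\end{enumerate}
If instead $q(N_f)=0$, then $\Pr(\omega_f>x)=O(e^{-(J+\eta)x})$ for some $\eta>0$.
\end{theorem}

Item 3) says that exactly the flows confined to $A$ are overheated, and that this lasts for a time close to $xt_A$. It is a stationary form of the conditional mean dynamics of \cite{PV}. We make no claim about the path when $q>1$. The measures $\gamma_A$ are constructed recursively, and we give no closed formula for them.

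\subsection{Proofs}

We first bound the tails of linear forms of $W$ (Lemmas \ref{l1}--\ref{l4}). Then we prove a renewal theorem (Lemma~\ref{l5}). Lemmas \ref{l6} and \ref{l7} apply it to the bottlenecks, starting with the maximal ones. Positive constants $c,C$ may change from line to line.

Let $g,\xi,\tau$ be independent, where $\Pr(g=f)=\lambda_f/\Lambda$ and $\tau$ is exponential with rate $\Lambda$. The workloads just before arrivals form a Markov chain with step
\begin{equation}\label{step}
W'=(W+\xi e_I-\tau\one)^+,\qquad I=i_g(W).
\end{equation}
Here $e_i$ are the coordinate vectors. Arrivals are Poisson, so the past seen from time $0$ has the same law as the past seen by an arrival. We may therefore work with the stationary chain $(W^{(n)})_{n\in\mathbb Z}$. Its $n$th step leads from $W^{(n-1)}$ to $W^{(n)}$.

For $A\in\B$, the {\it free chain} on $\R^A$ ignores idleness and the flows not confined to $A$. Its step is
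\[
W^\circ=W_A+\xi e_I\,\I(N_g\subseteq A)-\tau\one .
\]
Always $W'_A\ge W^\circ$. We call the step \eqref{step} {\it free} if $W'_A=W^\circ$. The free chain adds to the level and to the shape the quantities
\[
Z_A=\theta_A\xi\,\I(N_g\subseteq A)-J\tau,\qquad
U_A=\xi\big(e_I-\one/|A|\big)\I(N_g\subseteq A).
\]
The vector $U_A$ depends only on the current shape and on $(g,\xi)$. Its Euclidean norm satisfies $\|U_A\|\le\xi$.

By \eqref{root}, $\E e^{Z_A}=1$. Let $\tE$ denote expectation when the law of each triple $(g,\xi,\tau)$ is {\it twisted} by the density $e^{Z_A}$. Under the twist, $\tau$ has rate $\Lambda+J$ and is still independent of $(g,\xi)$. A flow $f$ confined to $A$ becomes a Poisson flow of rate $\lambda_f\varphi(\theta_A)$ and mean length $\varphi'(\theta_A)/\varphi(\theta_A)$. The other flows are unchanged. The level is a random walk with drift
\[
v_A=\tE Z_A\in(0,\infty).
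\]
So the number of its visits to an interval of length one has first and second moments bounded uniformly in the interval and the starting point.

Call $p\in[0,\theta_+)^S$ {\it admissible} if $|p|=\sum_ip_i\le J$. Put $Y_p(w)=\sum_ip_iw_i$ and
\[
H(p)=\sum_f\lambda_f\Big[\varphi\Big(\min_{i\in N_f}p_i\Big)-1\Big]-|p| .
\]
For nonempty $A$, let $p_A$ equal $J/|A|$ on $A$ and $0$ elsewhere. It is admissible if $\Lambda(A)>0$, because then $J/|A|\le\theta_A$. For $A\in\B$ we have $Y_{p_A}=Y_A$. A function written without an argument is evaluated at $W$.

\begin{lemma}\label{l1}
$H(p)<0$ for every admissible $p$ other than $0$ and $p_A$, $A\in\B$.
\end{lemma}

\proofr Let $A_1\subsetneq\dots\subsetneq A_r$ be the nonempty sets of the form $\{i:p_i\ge t\}$, $t>0$. Then $p=\sum_j\alpha_jp_{A_j}$ with $\alpha_j>0$ and $\sum_j\alpha_j\le1$. Since the sets are nested,
\[
\min_{N_f}p=\sum_j\alpha_j\frac{J}{|A_j|}\,\I(N_f\subseteq A_j).
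\]
Convexity of $\varphi$ gives $H(p)\le\sum_j\alpha_jH(p_{A_j})$.

If $\Lambda(A)=0$, then $H(p_A)=-J$. Otherwise $J/|A|\le\theta_A$, so $H(p_A)\le0$, with equality only for $A\in\B$. It remains to consider the case where all $A_j$ are bottlenecks. Take a flow with $N_f\subseteq A_1$. For this flow the convexity inequality is strict unless $r=1$ and $\alpha_1=1$. \done

The root $\theta_A$ is a strictly decreasing function of $\Lambda(A)/|A|$. If $B\subsetneq A\in\B$ and $\Lambda(B)>0$, then $\theta_B\ge J/|B|>\theta_A$. Therefore
\begin{equation}\label{dens}
\Lambda(B)/|B|<\Lambda(A)/|A|\qquad(\emptyset\ne B\subsetneq A\in\B).
\end{equation}

\begin{lemma}\label{l2}
1) Let $A\in\B$. For every small $\eps>0$ there are $K$ and $\varrho<1$ such that $\tE e^{\eps(\|z+U_A\|-\|z\|)}\le\varrho$ for all shapes $z$ with $\|z\|>K$.

2) The chain \eqref{step} has a unique stationary law, and $\E e^{\eps\|W\|}<\infty$ for some $\eps>0$. For every $A$, the law of $W_A$ is a.c. on $(0,\infty)^A$.
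\end{lemma}

\proofr We use a standard drift estimate, as in \cite{H}. Suppose that $\|U\|\le\Xi$, where $\Xi$ has an exponential moment, and that $\E\langle z,U\rangle\le-c\|z\|$. The increment $\Delta=\|z+U\|-\|z\|$ satisfies
\[
\Delta\le\frac{\langle z,U\rangle}{\|z\|}+\frac{\Xi^2}{2\|z\|},\qquad
e^{\eps\Delta}\le1+\eps\Delta+\eps^2\Xi^2e^{\eps\Xi}.
\]
So $\E e^{\eps\Delta}\le1-c\eps/2$ for small $\eps$ and large $\|z\|$. We also use, for $w\ge0$,
\begin{equation}\label{layer}
\sum_f\lambda_f\min_{N_f}w=\int_0^\infty\Lambda(\{i:w_i>t\})\,dt,\qquad
|w|=\int_0^\infty|\{i:w_i>t\}|\,dt .
\end{equation}

1) Apply \eqref{layer} to $w=z-(\min_iz_i)\one$, extended by zero outside $A$. Its level sets are proper subsets of $A$, and $|w|=-|A|\min_iz_i\ge\|z\|$. By \eqref{dens},
\[
\sum_{f:\,N_f\subseteq A}\lambda_f\min_{N_f}z\le\Big(\frac{\Lambda(A)}{|A|}-c\Big)|w|+\Lambda(A)\min_iz_i\le-c\|z\| .
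\]
The left side is a fixed positive multiple of $\tE\langle z,U_A\rangle$, so the drift estimate applies.

2) By \eqref{stab} and \eqref{layer}, $\E\langle w,\xi e_I-\tau\one\rangle\le-c\|w\|$. Taking the positive part does not increase the norm. Hence $\E e^{\eps\|W'\|}\le\varrho e^{\eps\|w\|}+C$ when $W=w$. From a bounded set the chain reaches $0$ in one step with probability bounded below. So $0$ is an aperiodic positive recurrent atom. This gives existence, uniqueness, convergence in total variation and the exponential moment.

It remains to show that \eqref{step} preserves the class of laws that are a.c. with respect to $(\delta_0+\Leb)^{\otimes S}$. This class contains the unit mass at $0$, so it then contains the stationary law. Fix $\xi$, $I$ and the set $T$ of positive coordinates of $w$. The coordinates of $w+\xi e_I-\tau\one$ in $T\cup\{I\}$ have a joint density, since $(w_T,\tau)$ has one. The other coordinates are negative. Thus the law of the positive part is in the class. \done

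Say that a random variable $X$ has {\it order} $r\ge1$ if $\Pr(X>y)=O(y^{r-1}e^{-y})$. Say that it has {\it order} $0$ if $\E e^{(1+\eta)X}<\infty$ for some $\eta>0$. These are upper bounds, so order $r$ implies order $r+1$. The order is preserved by finite maxima, and by adding an independent variable of order $0$.

\begin{lemma}\label{l3}
Let $Z$ and $X$ be functions of $(W,g,\xi,\tau)$, where $X$ has order $r$. Suppose that
\[
V(W')\le\max\{V(W)+Z,\ X\}.
\]
1) If $\E[e^Z|W]\le\varrho<1$ and $\E[e^{(1+\eta)Z}|W]\le C$ for some $\eta>0$, then $V(W)$ has order $r$.

\noindent 2) If $Z=Z_A$ with $A\in\B$, then $V(W)$ has order $r+1$.
\end{lemma}

\proofr Let $Z_n,X_n$ correspond to the $n$th step, and put $\Sigma_n=Z_1+\dots+Z_n$. In both cases $\E[e^{Z/2}|W]$ is bounded by a constant less than $1$, so $\Sigma_n\to-\infty$ in probability. Iterating the hypothesis and using stationarity, we obtain
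\[
\Pr(V>y)\le\sum_{n\ge0}\Pr(X_0+\Sigma_n>y).
\]
Let $\mathcal F_0$ be the past up to and including step $0$. Then
\[
\sum_{n\ge0}\Pr(\Sigma_n>t\,|\,\mathcal F_0)\le C\min(e^{-t/2},e^{-at}),\qquad t\in\R,
\]
with some $a>1$ in case 1), and with $a=1$ in case 2). The first bound is Markov's inequality. So is the second in case 1), because by H\"older's inequality $\E[e^{aZ}|W]\le\varrho'<1$ for $a$ close to $1$. In case 2) the sum equals $\tE\sum_ne^{-\Sigma_n}\I(\Sigma_n>t)\le Ce^{-t}$. Consequently, for $y>0$,
\[
\Pr(V>y)\le C\sum_{0\le j\le y}\Pr(X^+\ge j)e^{-a(y-j)}+C\sum_{j>y}\Pr(X\ge j)e^{(j-y)/2}.
\]
Both claims follow by summation. \done

Put $M_T=\max\{0,\ Y_A:\ A\in\B,\ A\supseteq T\}$. For $p$ with support $T$, put
\[
V_{p,\eps}=Y_p+\eps(Y_p-M_T)^+ .
\]

\begin{lemma}\label{l4}
Let $p$ be admissible, with support $T$.

1) If $|p|<J$, then $Y_p$ has order $0$.

2) If $|p|=J$, then $V_{p,\eps}$ has order $q(T)$ for some $\eps>0$.

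3) If $A\in\B$, then $Y_A(W')\,\I(W'_A\ne W^\circ)$ has order $q(A)-1$.
\end{lemma}

\proofr Put $r(p)=0$ if $|p|<J$, and $r(p)=q(T)$ if $|p|=J$. Call $p$ {\it good} if $V_{p,\eps}$ has order $r(p)$ for all small $\eps$. Since $Y_p\le V_{p,\eps}\le(1+\eps)Y_p$, items 1) and 2) say that every admissible $p$ is good.

We use two moves. For $p_i>p_j$, the vector $p^{ij}$ is obtained by replacing both $p_i$ and $p_j$ by their mean. For $p_i>0$, the vector $p^i$ is obtained by replacing $p_i$ by $0$. Both are admissible, with $r(p^{ij})\le r(p)$ and $r(p^i)=0$. Moreover,
\begin{equation}\label{moves}
Y_p(w)=Y_{p^{ij}}(w)+\tfrac12(p_i-p_j)(w_i-w_j),\qquad Y_p(w)=Y_{p^i}(w)+p_iw_i .
\end{equation}

{\it Step 1.} Let $\mathcal K$ be a compact set of admissible vectors on which $H<0$. We claim that there is $\delta>0$ with this property: $p\in\mathcal K$ is good as soon as all $p^{ij}$ with $p_i>p_j+\delta$ and all $p^i$ with $p_i>\delta$ are good.

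We have $\E\exp(\xi\min_{N_g}p-|p|\tau)=1+H(p)/(\Lambda+|p|)<1$. By compactness we can choose $\delta$ so that, for all $p\in\mathcal K$, we have $\max_ip_i+2\delta<\theta_+$, $|p|>(k+1)\delta$ and $\E e^Z<1$, where
\[
Z=\Big(\min_{N_g}p+2\delta\Big)\xi-\big(|p|-(k+1)\delta\big)\tau .
\]
Take $\eps\le\delta/J$. In one step, $\eps(Y_p-M_T)^+$ increases by at most $\delta(\xi+\tau)$. There are three cases.

(a) Suppose $p_I>p_j+\delta$ for some $j\in N_g$. Then $W_I\le W_j$ by the routing rule. The support of $p^{Ij}$ contains $T$, and $M_T$ does not increase with $T$. So \eqref{moves} gives
\[
V_{p,\eps}(W')\le V_{p^{Ij},\eps}(W)+\xi\max_ip_i+\eps J(\xi+\tau).
\]

(b) Suppose $W'_i=0$ for some $i$ with $p_i>\delta$. Then $V_{p,\eps}(W')\le(1+\eps)Y_{p^i}(W')$.

(c) Otherwise $p_I\le\min_{N_g}p+\delta$, and $Y_p$ increases by at most $p_I\xi-(|p|-k\delta)\tau$. Hence $V_{p,\eps}(W')\le V_{p,\eps}(W)+Z$.

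Let $X$ be the maximum of $0$ and the finitely many possible right sides in (a) and (b). For small $\eps$ it has order $r(p)$. Item 1) of Lemma~\ref{l3} proves the claim.

Each move in the claim lowers $\|p\|^2$ by at least $\delta^2/2$. The claim can therefore be used in an induction on $\lfloor2\|p\|^2/\delta^2\rfloor$. We call this induction {\it descent}.

{\it Step 2.} Fix an admissible $\bar p$ with $|\bar p|<J$. The compact set
\[
\{p\ge0:\ |p|\le|\bar p|,\ \max_ip_i\le\max_i\bar p_i\}
\]
is closed under both moves. By Lemma~\ref{l2}, its points in an open neighborhood of $0$ are good. On the remaining compact set $H<0$, by Lemma~\ref{l1}. Descent proves 1).

{\it Step 3.} We prove 2) and 3) by downward induction on the support $T$. Assume 2) for all supports strictly containing $T$. In this step let $T=A\in\B$, and put $V=Y_A+\eps\|D_A\|$.

Bounding the Euclidean norm by the $\ell^1$ norm gives $V\le\max_pY_p$. Here $p$ runs over the vectors $p_A+\eps D_A(\chi)$, $\chi\in\{-1,1\}^A$. For small $\eps$ they are admissible, with support $A$ and sum $J$.

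On a step that is not free, one of two things happens. Either $W'_i=0$ for some $i\in A$, and then $Y_p(W')=Y_{p^i}(W')$. Or $I\in A$ and $N_g$ contains some $j\notin A$, and then
\[
Y_p(W')\le Y_{p^{Ij}}(W)+\xi\max_ip_i .
\]
The support of $p^{Ij}$ is $A\cup\{j\}$, and $q(A\cup\{j\})\le q(A)-1$. Hence $V(W')\I(W'_A\ne W^\circ)$ has order $q(A)-1$. This proves 3). By item 2) of Lemma~\ref{l3}, $Y_A$ has order $q(A)$.

Now take $K$ from Lemma~\ref{l2}. If $\|D_A\|>K$, put
\[
Z=Z_A+\eps(\|D_A+U_A\|-\|D_A\|),
\]
and otherwise put $Z=-1$. Then $Z\le(\theta_A+\eps)\xi$, and $\E[e^Z|W]\le\max(\varrho,e^{-1})$ by Lemma~\ref{l2}. On a free step with $\|D_A\|>K$ we have $V(W')=V(W)+Z$. On a free step with $\|D_A\|\le K$ we have $V(W')\le Y_A(W)+\eps K+(\theta_A+\eps)\xi$, which has order $q(A)$. By item 1) of Lemma~\ref{l3}, $V$ has order $q(A)$.

If $p$ has support $A$ and sum $J$, then $Y_p-Y_A=\langle p-p_A,D_A\rangle$. Since $M_A\ge Y_A$, we get $V_{p,1}\le Y_A+2\|p-p_A\|\,\|D_A\|$. So all such $p$ near $p_A$ are good.

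{\it Step 4.} Let $\bar p$ be admissible, with support $T$ and sum $J$. Consider the compact set of vectors with support $T$ and sum $J$ whose coordinates in $T$ lie between $\min_T\bar p$ and $\max_T\bar p$. A move either stays in this set, or enlarges the support, or lowers the sum. In the last two cases the result is already known to be good. By Lemma~\ref{l1}, $H$ can vanish on this set only at $p_T$, and only if $T\in\B$. In that case remove the open neighborhood of $p_T$ treated in Step 3. Descent shows that $\bar p$ is good. \done

Fix $A\in\B$. Let $P$ be the kernel of the twisted free chain, $Q$ the kernel of its shape, and $G=\sum_{n\ge0}P^n$. Both $P$ and $Q$ are mixtures of piecewise translations, so they preserve absolute continuity.

For a signed measure $\sigma$ on $\R\times\D_A$, write $\|\sigma\|$ for its total variation, and $\|\sigma\|_y$ for its variation on the strip $y\le u<y+1$. For $r\ge1$, call $\sigma$ {\it $r$-regular with profile $\gamma$} if $\gamma$ is a finite a.c. signed measure on $\D_A$ and
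\[
\|y^{1-r}\sigma-\Leb\otimes\gamma\|_y\to0,\qquad y\to\infty .
\]
Adding a finite measure to $\sigma$ does not affect this property.

\begin{lemma}\label{l5}
1) If $\sigma$ is finite and a.c., then $\sigma G$ is $1$-regular. Its profile is $Q$-invariant and has total mass $\sigma(\R^A)/v_A$.

2) Let $\sigma$ have finite variation on every half-space $u\le y$, and be $r$-regular with profile $\gamma$. Then $\sigma G$ is $(r+1)$-regular. Its profile is $Q$-invariant and has total mass $\gamma(\D_A)/(rv_A)$.
\end{lemma}

\proofr Since $\tE e^{-Z_A}=1$, the probability that the level ever falls by $t$ is at most $e^{-t}$. Together with the bound on the number of visits, this gives
\begin{equation}\label{green}
\|\sigma G\|_y\le C\sum_{j\in\mathbb Z}\|\sigma\|_j\min(1,e^{y-j})\le C\|\sigma\| .
\end{equation}

{\it Step 1.} We adapt the Hahn--Banach argument of the mean ergodic theorem \cite{Kr}. Let $\mathcal N$ be the set of finite signed measures $\sigma$ with $\|\sigma G\|_y\to0$. By \eqref{green} it is a closed subspace. It contains $\nu-\nu P$ for every finite $\nu$, since $(\nu-\nu P)G=\nu$. It also contains every $\sigma$ with $\|\sigma P^n\|\to0$, since $\limsup_y\|\sigma G\|_y\le C\|\sigma P^n\|$ for each $n$.

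Let $\sigma_D$ be the marginal of $\sigma$ on $\D_A$. After $n$ steps the level contains the term $-J(\tau_1+\dots+\tau_n)$, which is independent of its other terms and of the shape. The total variation distance between the law of this term and any fixed translate of it tends to $0$. By dominated convergence, $\|(\sigma-\delta_0\otimes\sigma_D)P^n\|\to0$. So membership in $\mathcal N$ depends only on $\sigma_D$.

It follows that $\sigma\in\mathcal N$ whenever $\sigma_D$ lies in the closure of $\{\nu-\nu Q:\nu\in L^1(\D_A)\}$. Call $h\in L^\infty(\D_A)$ {\it harmonic} if $Qh=h$ almost everywhere. By the Hahn--Banach theorem,
\begin{equation}\label{null}
\sigma\in\mathcal N\quad\mbox{if $\sigma_D$ is a.c. and $\sigma_D(h)=0$ for all harmonic $h$.}
\end{equation}

{\it Step 2.} Let $\sigma$ be a probability measure with a bounded density of compact support. We construct an a.c. $Q$-invariant probability $\gamma$ with $\gamma(h)=\sigma_D(h)$ for all harmonic $h$.

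Start the twisted free chain from $\sigma$, and let $\hat w_n$ be its position plus $(\tau_1+\dots+\tau_n)\one$. This process has the same shape as the chain, and moves only when a message of a confined flow arrives. Such messages have a common length law, and a message is routed without regard to its length. So we may supply each server in advance with its own independent sequence of lengths.

Let $\Sigma^i_j$ be the sum of the first $j$ lengths of server $i$. Every position of $\hat w_n$ has the form $\hat w_0+(\Sigma^i_{j_i})_{i\in A}$, and each confined message raises one index $j_i$. Thus no multi-index is used twice. The numbers of steps between confined messages are geometric, and independent of the successive positions. With $\mathcal U$ the renewal measure of the twisted lengths, we get for every Borel set $E$
\[
\sum_n\Pr(\hat w_n\in E)\le C\,(\sigma*\mathcal U^{\otimes A})(E)\le C\,\Leb(E).
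\]
The last inequality holds because $\mathcal U$ is uniformly bounded on unit intervals.

With probability tending to $1$, we have $|Y_A(\hat w_j)|\le Cn$ for all $j<n$. Hence
\[
\gamma_n=\frac1n\sum_{j<n}\sigma_DQ^j
\]
is the sum of a measure with density bounded uniformly in $n$ and a measure of mass $o(1)$. The sequence $\gamma_n$ is tight by Lemma~\ref{l2}. By weak$^*$ compactness in $L^\infty$, a subsequence converges on all bounded measurable functions to an a.c. probability $\gamma$. It has the required properties, because $\|\gamma_nQ-\gamma_n\|\le2/n$ and $\gamma_n(h)=\sigma_D(h)$.

{\it Step 3.} Let $\nu$ be $\Leb\otimes\gamma$ restricted to $u\ge0$, and put $\sigma^*=\nu-\nu P$. Let $z_0$ have law $\gamma$, and let $z_1$ be the shape after one step. By invariance of $\gamma$, for a bounded test function $F$ of bounded support,
\[
\sigma^*(F)=\tE\int_0^{Z_A}F(u,z_1)\,du .
\]
So $\sigma^*$ is finite and $\sigma^*_D$ is a.c. Also $\sigma^*G=\nu$, since $\nu P^n$ tends to zero on every strip.

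For harmonic $h$, stationarity gives $\tE(h(z_1)-h(z_0))^2=0$. As $Z_A$ is independent of $z_0$, we get $\sigma^*_D(h)=\tE[Z_Ah(z_0)]=v_A\gamma(h)$. By \eqref{null}, $\sigma-\sigma^*/v_A\in\mathcal N$. Thus $\sigma G$ is $1$-regular with profile $\gamma/v_A$. Linear combinations of such $\sigma$ are dense in $L^1$, so \eqref{green} gives 1).

{\it Step 4.} Let $\nu_j$ be $\Leb\otimes\gamma$ restricted to $j\le u<j+1$, where $\gamma$ is now the profile in 2). Write
\[
\sigma=\sum_{j\ge1}j^{r-1}\nu_j+\sigma' .
\]
Then $\sigma'$ has finite variation on each half-space $u\le y$, and $\|\sigma'\|_j=o(j^{r-1})$. So $\|\sigma'G\|_y=o(y^r)$ by \eqref{green}.

Let $\gamma^*$ be the profile of $\nu_0G$, given by 1). By translation invariance, $\|\nu_jG-\Leb\otimes\gamma^*\|_y$ is uniformly small for $j\le y-K$ when $K$ is large. By \eqref{green}, the terms with $j>y-K$ contribute $O(Ky^{r-1})$. Since $\sum_{j\le y}j^{r-1}\sim y^r/r$, item 2) holds with profile $\gamma^*/r$. \done

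For $A\in\B$ define the weighted stationary law
\[
\pi_A(\cdot)=\E\big[e^{Y_A};\ W_A\in\cdot\,\big].
\]
Say that $A$ is {\it regular} if $\pi_A$ is $q(A)$-regular with a nonzero $Q$-invariant profile. Denote this profile by $\gamma_A$, and put $\mu_A=e^{-u}du\,\gamma_A(dz)$. From now on $y=Jx$. For regular $A$,
\begin{equation}\label{half}
y^{1-q(A)}e^y\Pr(W_A-x\one\in\cdot\,)\to\mu_A
\end{equation}
in total variation on every half-space $u>-K$. Indeed, on bounded ranges of $u$ this follows from the definition. Large $u$ are negligible because $Y_A$ has order $q(A)$.

\begin{lemma}\label{l6}
Let $p$ be admissible, with $|p|=J$, support $T$ and $r=q(T)\ge1$. Suppose that all $B\in\B(T)$ are regular, and fix $L\ge0$.

1) The probability that $Y_p\ge y$ and none of the events $R_B(L)$, $B\in\B(T)$, occurs is $o(y^{r-1}e^{-y})$.

2) For $B\in\B(T)$, the restriction of $\mu_B$ to $\{Y_p\ge0\}$ is finite. It is the limit in total variation of
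\[
y^{1-r}e^y\Pr\big(W_B-x\one\in\cdot\,,\ Y_p\ge y,\ R_B(L)\big).
\]
\end{lemma}

\proofr If $Y_p\ge y$ and $M_T\le y-K$, then $V_{p,\eps}\ge y+\eps K$. By Lemma~\ref{l4},
\[
\limsup_{y\to\infty}y^{1-r}e^y\Pr(Y_p\ge y,\ M_T\le y-K)\le Ce^{-\eps K}.
\]
If $M_T>y-K>0$, then $Y_B>y-K$ for some bottleneck $B\supseteq T$. When $q(B)<r$, this event has probability $o(y^{r-1}e^{-y})$.

Let $B\in\B(T)$. If $Y_B>y-K$ and $R_B(L)$ fails, then by \eqref{moves} we have $Y_{p_B^{ij}}>y-K-\theta_BL/2$ for some $i\in B$, $j\notin B$. This form has order $r-1$, so the probability is again $o(y^{r-1}e^{-y})$.

Thus, outside an event of probability at most $(Ce^{-\eps K}+o(1))y^{r-1}e^{-y}$, two facts hold on $\{Y_p\ge y\}$. Exactly one of the events $R_B(L)$, $B\in\B(T)$, occurs. For each such $B$, the events $R_B(L)$ and $\{Y_B>y-K\}$ coincide. Apply \eqref{half} and let $K\to\infty$. The limit measure is finite because $Y_p$ has order $r$. \done

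\begin{lemma}\label{l7}
Every bottleneck is regular.
\end{lemma}

\proofr We use induction on $r=q(A)$. By the definition of the twist,
\[
\sigma:=\pi_A-\pi_AP=\E\big[e^{Y_A(W')}\delta_{W'_A}-e^{Y_A(W^\circ)}\delta_{W^\circ};\ W'_A\ne W^\circ\big].
\]
The variation of $\sigma$ on $u\le y$ is at most $2e^y$. Since $W^\circ\le W'_A$, item 3) of Lemma~\ref{l4} shows that $\sigma$ is finite if $r=1$, and that $\|\sigma\|_y=O(y^{r-2})$ if $r\ge2$.

Let $\Sigma_n$ be a sum of $n$ independent untwisted copies of $Z_A$, independent of $W$. Then $\|\pi_AP^n\|_y\le e^{y+1}\Pr(Y_A+\Sigma_n\ge y)\to0$ as $n\to\infty$. Summing the telescoping series gives
\[
\pi_A=\sigma G .
\]
The series converges absolutely on each strip, by \eqref{green}.

{\it The case $r=1$.} The total mass of $\sigma$ is $\E[e^{Y_A(W')}-e^{Y_A(W^\circ)}]$. It is positive, because a step with large $\tau$ is not free.

Write $\pi_A=\pi^++\pi^0$, where $\pi^+$ is the restriction to $(0,\infty)^A$. The measure $\pi^0$ is finite, by \eqref{moves} and item 1) of Lemma~\ref{l4}. The measure $\pi^+$ is a.c., by Lemma~\ref{l2}. Hence
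\[
\sigma^+=\pi^+-\pi^+P=\sigma-(\pi^0-\pi^0P)
\]
is finite and a.c., and has the same total mass as $\sigma$. Since $\pi_A=\sigma^+G+\pi^0$, item 1) of Lemma~\ref{l5} shows that $A$ is regular.

{\it The case $r\ge2$.} By item 2) of Lemma~\ref{l5}, it suffices to show that $\sigma$ is $(r-1)$-regular with a profile of positive total mass.

Omitting the positive part in \eqref{step} changes $\sigma$ by a measure of variation at most $2\|\pi^0\|<\infty$. After this change, $\sigma$ becomes
\begin{equation}\label{source}
\sum_{f:\,N_f\not\subseteq A}\ \sum_{i\in N_f\cap A}\frac{\lambda_f}{\Lambda}\,\pi_{f,i}*\kappa_i ,
\end{equation}
where
\[
\pi_{f,i}=\E\big[e^{Y_A};\ W_A\in\cdot\,,\ i_f(W)=i\big],\qquad
\kappa_i=\E\big[e^{\theta_A\xi-J\tau}\delta_{\xi e_i-\tau\one}-e^{-J\tau}\delta_{-\tau\one}\big].
\]
The measure $\kappa_i$ has positive total mass, and all moments of $|\kappa_i|$ are finite. By dominated convergence, if $\pi_{f,i}$ is $(r-1)$-regular, then so is $\pi_{f,i}*\kappa_i$. The mass of the profile is multiplied by the mass of $\kappa_i$. So we must show that all $\pi_{f,i}$ are $(r-1)$-regular, and that at least one of their nonnegative profiles is nonzero.

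Choose $j\in N_f\setminus A$, and put $p=p_A^{ij}$ and $T=A\cup\{j\}$. On $\{i_f(W)=i\}$ we have $Y_A\le Y_p$. If $q(T)<r-1$, Lemma~\ref{l4} shows that $\pi_{f,i}$ is $(r-1)$-regular with profile zero.

If $q(T)=r-1$, Lemma~\ref{l6} applies by the induction hypothesis. On $R_B(0)$, the equality $i_f(W)=i$ requires $N_f\subseteq B$, and it is then a condition on the shape $D_B$. Therefore the measure
\[
y^{2-r}e^y\Pr(W_A-x\one\in\cdot\,,\ i_f(W)=i)
\]
converges in total variation on $\{Y_A\ge0\}$. Its limit is the sum, over $B\in\B(T)$ with $N_f\subseteq B$, of the projections to $\R^A$ of $\mu_B$ restricted to $\{i_f=i\}$.

The projection sends $(u,z)\in\R\times\D_B$ to $(u+Y_A(z),D_A(z))$. So each term has the form $e^{-u}du\,\gamma'$, where $\gamma'$ is the image under $D_A$ of
\[
e^{Y_A(z)}\,\I(i_f(z)=i)\,\gamma_B(dz).
\]
This measure is finite by Lemma~\ref{l6}. It is a.c. because $D_A:\D_B\to\D_A$ is a linear surjection. Hence $\pi_{f,i}$ is $(r-1)$-regular, and its profile is the sum of the measures $\gamma'$.

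To find a nonzero profile, take a bottleneck $B\supsetneq A$ with $q(B)=r-1$. Normalize $\gamma_B$ to a probability $\bar\gamma$. It is a stationary law of the twisted shape chain of $B$. An integrable increment of a stationary sequence has mean zero, as one sees by truncation. Applying this to the sum over $A$ of the coordinates of $U_B$, and using \eqref{dens}, we get
\[
\sum_{f:\,N_f\subseteq B}\lambda_f\,\bar\gamma(i_f\in A)=\frac{|A|}{|B|}\Lambda(B)>\Lambda(A).
\]
So $\gamma_B(i_f=i)>0$ for some $i\in A$ and some flow with $N_f\subseteq B$, $N_f\not\subseteq A$. For this pair $T\subseteq B$. Thus $q(T)=r-1$ and $B\in\B(T)$, and the profile of $\pi_{f,i}$ is nonzero. \done

\noindent{\bf Proof of Theorem \ref{t2}.} The vector $p=p_{N_f}$ is admissible, and $\omega_f>x$ implies $Y_p>y$. If $q(N_f)=0$, the claim follows from Lemma~\ref{l4}. Otherwise Lemmas \ref{l6} and \ref{l7} give 2). They also give 1), because $w_i=u/J+z_i$ and hence
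\[
\mu_A\Big(\min_{N_f}w>0\Big)=\int\exp\Big(J\min_{N_f}z\Big)\gamma_A(dz).
\]

To prove 3), fix $\eps$, $K$ and a bounded interval of $t$. Let $E_{0,x}$ be the event that $|x^{-1}\zeta^g(xt)-a_A^g(t)|>\eps$ for some $g$ and some $t$ in this interval. Let $E_{n,x}$ be the same event for the past seen from the end of step $n$. In view of 2), it suffices to show that
\[
\Pr(Y_A>y-K,\ E_{0,x})=o(e^{-y}).
\]

By ergodicity, almost surely some past step is not free. Split the event according to the last such step, and shift that step to index $0$. Let $u_n=Y_A(W^{(0)})+\Sigma_n$, where $\Sigma_n$ is the sum of $Z_A$ over steps $1,\dots,n$. Dropping the requirement that these steps be free, we bound the probability by
\[
\sum_{n\ge0}\Pr(\mbox{step $0$ is not free},\ u_n>y-K,\ E_{n,x})
=\hat\E\sum_{n\ge0}e^{-u_n}\I(u_n>y-K,\ E_{n,x}).
\]
Here $\hat\E$ is integration with respect to the following measure. The past up to step $0$ is weighted by $e^{Y_A(W^{(0)})}\I(\mbox{step $0$ is not free})$, and the later steps are twisted. This measure is finite by Lemma~\ref{l4}, since $q(A)=1$.

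Let $\nu_j$ count the indices $n$ for which $u_n-y+K\in(j,j+1]$ and $E_{n,x}$ occurs. The bound above is at most $e^{K-y}\sum_{j\ge0}e^{-j}\hat\E\nu_j$.

The strong law of large numbers holds for the original input before step $0$, and for the twisted input after it. Under the twist the level grows at speed $\theta_A\Lambda(A)\varphi'(\theta_A)-J=J/t_A$ per unit of time. So, for fixed $j$, the visits in question occur at times $xt_A+o(x)$. Seen from these times, the scaled inputs converge to $a_A^g$, uniformly on bounded intervals. Hence $\nu_j\to0$ almost everywhere. The second moments of $\nu_j$ are bounded uniformly in $j$ and $x$. It follows that $\sum_je^{-j}\hat\E\nu_j\to0$. \done

\noindent{\bf Proof of Theorem \ref{t1}.} A proper subset of $s$ servers of the circle confines at most $s-1$ flows, with equality only for an arc. So \eqref{stab} holds, and the bottlenecks are the arcs of optimal sizes. Every arc extends to an arc of any larger size. Hence $q(N_{f_1})$ is the number of optimal sizes, and $\B(N_{f_1})$ consists of the arcs of size $s_0$ containing $k$ and $1$. Items 1) and 2) follow from Theorem~\ref{t2}, since $L$ is arbitrary there.

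For 3) we use the single crossing property noted in \cite[Lemma 2]{PV}, with a short proof. Put
\begin{equation}\label{b}
b_s(\vartheta)=(1-1/s)\,\psi(\vartheta/s),\qquad b_k^*(\vartheta)=\psi(\vartheta/k).
\end{equation}
The cost $s\theta_s$ is the root of $b_s=\hat\lambda/\lambda$ for $s<k$, and of $b_k^*=\hat\lambda/\lambda$ for $s=k$. So the optimal sizes are those whose function is largest at $\vartheta=J$. This largest value is $\hat\lambda/\lambda$.

All coefficients in \eqref{psi} are positive, so $\log\psi(e^t)$ is strictly convex. Therefore
\begin{equation}\label{ratio}
\psi(\vartheta/s)/\psi(\vartheta/s')\ \mbox{ increases strictly on }(0,s\theta_+)\quad\mbox{if } s<s'.
\end{equation}
This ratio tends to infinity at the right endpoint. For $\theta_+<\infty$ this follows from \eqref{phi}. For $\theta_+=\infty$ it holds because the slope of $\log\psi(e^t)$ is unbounded.

As $\lambda$ runs over $(0,\hat\lambda)$, the exponent $J$ decreases continuously and strictly from $2\theta_+$ to $0$. So only the size $2$ is optimal for small $\lambda$, and only the size $k$ for $\lambda$ near $\hat\lambda$. By \eqref{ratio}, if $\lambda<\lambda'$, every size optimal at $\lambda$ is at most every size optimal at $\lambda'$. Finally, the set of rates at which a given size is optimal is closed in $(0,\hat\lambda)$. These facts give 3). \done

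It remains to justify the remark after \eqref{coll}. For $\lambda>\lambda^k$ and $L=0$, Theorem~\ref{t2} shows that the probability in \eqref{coll} tends to
\[
\int e^{J\min_iz_i}\gamma_S(dz)\Big/\int e^{J\min(z_k,z_1)}\gamma_S(dz).
\]
The measure $\gamma_S$ is nonzero, a.c. and invariant under rotations. So it gives positive mass to the set where $z_2$ is the only smallest coordinate. The ratio therefore lies in $(0,1)$.

\section{Dependence on the distribution of message length. Examples}

We now fix the law of $\xi$ and ask how large an overloaded arc can become before the whole circle takes over. Let $s(k)<k$ be any size that is optimal at $\lambda=\lambda^k$. By the monotonicity just proved, the largest choice of $s(k)$ bounds every optimal size other than $k$, at every rate.

For $s\ge2$ let $\hat J_s$ be the root of $b_s=1$. It is the cost of an arc at $\lambda=\hat\lambda$, and does not depend on $k$. By \eqref{psi}, $\hat J_s\to1/c_1$ as $s\to\infty$. Put
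\[
\hat J=\inf_{s\ge2}\hat J_s,\qquad \beta=1-\frac{c_2}{c_1^2}=1-\frac{2m_1m_3}{3m_2^2}.
\]

\begin{theorem}\label{t3}
Assume \eqref{phi} and let $k\to\infty$. Then $k(1-\lambda^k/\hat\lambda)\to c_1\hat J$. Moreover:
\begin{enumerate}
\item[1)] If the infimum $\hat J$ is attained, and $s^*$ is the smallest size attaining it, then $s(k)=s^*$ for all large $k$.
\item[2)] Otherwise $\beta\ge0$, $s(k)\to\infty$ and $s(k)/\sqrt k\to\sqrt\beta$.
\end{enumerate}
\end{theorem}

\proofr Write $n=s(k)$, and let $J$ be the exponent at $\lambda^k$. Then
\begin{equation}\label{last}
b_n(J)=\max_{2\le s<k}b_s(J)=\psi(J/k)=\hat\lambda/\lambda^k>1 .
\end{equation}
In particular $J>\hat J_n\ge\hat J$. Fix $s$ and $\vartheta\in(\hat J_s,s\theta_+)$. For large $k$ we have $b_s(\vartheta)>\psi(\vartheta/k)$, so $J<\vartheta$ by \eqref{ratio} and \eqref{last}. Thus $J\to\hat J$. Now $\hat\lambda/\lambda^k-1\sim c_1\hat J/k$, which is the first claim.

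1) For $s>s^*$ we have $b_s(\hat J)\le1=b_{s^*}(\hat J)$. Hence $b_s(J)<b_{s^*}(J)$ by \eqref{ratio}. For $s<s^*$ and large $k$ we have $J<\hat J_s$, so $b_s(J)<1$. Therefore $n=s^*$.

2) Here $\hat J=1/c_1<\hat J_s$ for all $s$. Since $\hat J_n<J\to\hat J$, we have $n\to\infty$. Put $\delta=c_1J-1$, so that $\delta>0$ and $\delta\to0$. Expanding \eqref{b}, for any $s=s_k\to\infty$ we get
\begin{equation}\label{exp}
b_s(J)-1=\frac\delta s-\frac{\beta+o(1)}{s^2}.
\end{equation}
By \eqref{last}, $b_n(J)-1\sim1/k$. Comparison with \eqref{exp} gives $n=o(k)$. So for each fixed $t>0$, the size $\lfloor n/t\rfloor$ takes part in the maximum in \eqref{last} when $k$ is large.

Comparing $n$ with $\lfloor n/2\rfloor$ shows that $\delta n$ is bounded. Let $\alpha\ge0$ be a limit point of $\delta n$. Comparing $n$ with $\lfloor n/t\rfloor$ gives
\[
\alpha t-\beta t^2\le\alpha-\beta\qquad\mbox{for all }t>0 .
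\]
The left side is thus maximal at $t=1$, so $\alpha=2\beta$. Hence $\beta\ge0$ and $\delta n\to2\beta$. Finally,
\[
n^2/k=(1+o(1))\,n^2\,(b_n(J)-1)\to2\beta-\beta=\beta .
\]
\done

{\bf 1.} Exponential lengths.

Let $\xi$ have density $ce^{-cx}$. As computed in \cite{PV}, $s\theta_s=c+(s-1)(c-\lambda)$ for $s<k$, and $k\theta_k=k(c-\lambda)$. The only critical rate is $\lambda_k=c(k-2)/(k-1)$. With a constant $C$ depending on the parameters, Theorem~\ref{t1} gives
\[
\Pr(\omega_1>x)\sim
\begin{cases}
Ce^{-(2c-\lambda)x},&\lambda<\lambda_k,\\
Cx\,e^{-ckx/(k-1)},&\lambda=\lambda_k,\\
Ce^{-k(c-\lambda)x},&\lambda_k<\lambda<c .
\end{cases}
\]
At the critical rate only two servers stay within a bounded distance of $x$. The whole circle has the same cost, and it contributes the factor $x$.

\medskip

{\bf 2.} Gamma lengths.

Let $\xi$ have the gamma law with shape $a$ and scale $1$. Then
\[
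c_j=\prod_{i=1}^j\frac{a+i}{1+i}.
\]
If $a>1$, the factors decrease, so $c_j<c_1^j$ for $j\ge2$. This gives $\psi(1/(c_1s))<s/(s-1)$, that is, $\hat J_s>1/c_1$ for every $s$. Item 2) of Theorem~\ref{t3} applies, and
\[
s(k)\sim\sqrt{\frac{(a-1)k}{3(a+1)}} .
\]
If $a\le1$, the same comparison gives $\hat J_s\le1/c_1$. The infimum is then attained, and $s(k)$ is eventually constant.

\medskip

{\bf 3.} Constant lengths.

Let $\xi=1$. Then $c_j=1/(j+1)!<2^{-j}=c_1^j$ for $j\ge2$. So item 2) of Theorem~\ref{t3} applies with $\beta=1/3$, and
\[
s(k)\sim\sqrt{k/3},\qquad 1-\lambda^k\sim1/k .
\]
This proves, in a sharp form, the relation $s(k)=o(k)$ that \cite{PV} proposed after computations for $k\le35$.

\begin{thebibliography}{99}

\bibitem{PV} {\it Pechersky E.A., Vvedenskaya N.D.} A circle of interacting servers; spontaneous collective behavior in case of large fluctuations // arXiv:0803.2576. Journal version: Problemy Peredachi Informatsii, 2008, V. 44, No. 4, P. 92--108.

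\bibitem{V} {\it Vvedenskaya N.D.} Configuration of overloaded servers with dynamic routing // Problems Inform. Transmission, 2011, V. 47, No. 3, P. 289--303.

\bibitem{DMPSV} {\it Duffy K., Malone D., Pechersky E.A., Suhov Y.M., Vvedenskaya N.D.} Large deviations provide good approximation to queueing system with dynamic routing // Technical report, Dublin Institute for Advanced Studies, 2004.

\bibitem{PuV} {\it Puhalskii A.A., Vladimirov A.A.} A large deviation principle for join the shortest queue // Math. Oper. Res., 2007, V. 32, No. 3, P. 700--710.

\bibitem{FM} {\it Foley R.D., McDonald D.R.} Join the shortest queue: stability and exact asymptotics // Ann. Appl. Probab., 2001, V. 11, No. 3, P. 569--607.

\bibitem{VAW} {\it Visschers J., Adan I., Weiss G.} A product form solution to a system with multi-type jobs and multi-type servers // Queueing Systems, 2012, V. 70, No. 3, P. 269--298.

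\bibitem{AW} {\it Adan I., Weiss G.} A skill based parallel service system under FCFS-ALIS: steady state, overloads, and abandonments // Stochastic Systems, 2014, V. 4, No. 1, P. 250--299.

\bibitem{SS} {\it Sadowsky J.S., Szpankowski W.} The probability of large queue lengths and waiting times in a heterogeneous multiserver queue I: Tight limits // Adv. Appl. Probab., 1995, V. 27, P. 532--566.

\bibitem{M} {\it McDonald D.R.} Asymptotics of first passage times for random walk in an orthant // Ann. Appl. Probab., 1999, V. 9, P. 110--145.

\bibitem{AMN} {\it Athreya K.B., McDonald D., Ney P.} Limit theorems for semi-Markov processes and renewal theory for Markov chains // Ann. Probab., 1978, V. 6, P. 788--797.

\bibitem{K} {\it Kesten H.} Renewal theory for functionals of a Markov chain with general state space // Ann. Probab., 1974, V. 2, P. 355--386.

\bibitem{FC} {\it Foss S., Chernova N.} On the stability of a partially accessible multi-station queue with state-dependent routing // Queueing Systems, 1998, V. 29, P. 55--73.

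\bibitem{H} {\it Hajek B.} Hitting-time and occupation-time bounds implied by drift analysis with applications // Adv. Appl. Probab., 1982, V. 14, P. 502--525.

\bibitem{Kr} {\it Krengel U.} Ergodic Theorems. Berlin: de Gruyter, 1985.

\end{thebibliography}
\end{document}
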